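# A Short Proof of the $\mathcal H$-Consistency Bounds for Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Mao, Mohri and Zhong [2023a], the $\mathcal H$-consistency bounds for *structured comp-sum losses*, with the same constants and no additional assumption. The original proof treats four losses separately and solves two nested optimization problems for each. Ours treats all four at once and solves none. We move probability mass from the predicted label to an optimal one, bound the rate at which the surrogate loss decreases by Bernoulli's inequality, and integrate a linear function. The same method proves their companion theorem for *structured constrained losses*.

## 1 Introduction

In structured prediction, the quality of an output is measured by a task loss, such as the Hamming loss or an edit distance, on a label set whose size $n$ is typically exponential. Learning algorithms minimize a surrogate in its place. An $\mathcal H$-consistency bound [Awasthi et al., 2022a,b] converts a guarantee for the surrogate on a hypothesis set $\mathcal H$ into a guarantee for the task loss.

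Mao, Mohri and Zhong [2023a] introduced structured versions of the logistic, sum-exponential, generalized cross-entropy and mean absolute error losses. Their Theorem 6 gives an $\mathcal H$-consistency bound for each, valid for every task loss. Two of these bounds are independent of $n$ and two are not. Three involve a square root and one is linear. Does a single calculation account for all four? Can it avoid finding any minimizer?

This paper gives such a calculation.

**Previous work.** Appendix A discusses the literature; here we describe the closest proof. For each loss, Mao et al. [2023a, Appendix E] modify the softmax vector of a hypothesis on two labels, using a parameter $\mu$. They then take three steps:

1. They maximize the resulting improvement over $\mu$ in closed form.
2. They minimize that maximum over the two softmax values.
3. For the three square-root bounds, they apply a scalar inequality specific to the loss. These include a Pinsker-type inequality and a quantitative power-mean inequality.

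Later extensions retain this parametrized comparison [Mao et al., 2024a,b, Mohri and Zhong, 2026]. We also take from Mao et al. the idea of changing the softmax on two labels, but we need none of the three steps. The reason is that we estimate the *derivative* of the improvement. It is monotone in each softmax value, and it has the same form for all four losses.

**Structure of the paper.** Section 2 fixes the notation and states the standard reduction to a single input. Section 3 presents the main theorem, and Section 4 its counterpart for constrained losses. The complete proof of the main theorem consists of Appendices B and C.1. Beyond one-variable calculus, it uses only the inequalities of Jensen and Bernoulli.

## 2 Preliminaries

**Learning scenario.** Let $\mathcal X$ be the input space and $\mathcal Y=\{1,\dots,n\}$ the label set, with $n\ge2$. A hypothesis is a measurable function $h\colon\mathcal X\times\mathcal Y\to\mathbb R$. Its prediction $\mathsf h(x)$ is a label of largest score. Ties go to the largest index, although the bounds do not depend on this choice.

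**Hypothesis sets.** A set $\mathcal H$ of hypotheses is *symmetric* if there is a family $\mathcal F$ of real functions on $\mathcal X$ such that, at every $x$,
$$\{h(x,\cdot):h\in\mathcal H\}=\{f(x):f\in\mathcal F\}^n .$$
It is *complete* if $\{h(x,y):h\in\mathcal H\}=\mathbb R$ for all $(x,y)$.

**Generalization error and target loss.** The target loss is $\mathsf L(h,x,y)=\ell(\mathsf h(x),y)$, where $\ell\colon\mathcal Y\times\mathcal Y\to[0,1]$ has maximum $\ell_{\max}$. This is the normalization of Mao et al. [2023a]. We do not need their assumption that $\ell$ is symmetric. Fix a distribution on $\mathcal X\times\mathcal Y$, and write $p(x,y)$ for the conditional probability of $y$ given $x$. For any non-negative loss $\mathsf K$, let
$$\mathcal R_{\mathsf K}(h)=\mathbb E[\mathsf K(h,x,y)],\qquad \mathcal R^*_{\mathsf K,\mathcal H}=\inf_{h\in\mathcal H}\mathcal R_{\mathsf K}(h).$$
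As usual, $\mathcal R^*_{\mathsf K,\mathcal H}$ is understood to be finite, so that the differences below are defined.

**Conditional regret and minimizability gap.** The conditional error and its best-in-class value are
$$\mathcal C_{\mathsf K}(h,x)=\sum_y p(x,y)\mathsf K(h,x,y),\qquad \mathcal C^*_{\mathsf K,\mathcal H}(x)=\inf_{h\in\mathcal H}\mathcal C_{\mathsf K}(h,x).$$
Their difference is the conditional regret $\Delta\mathcal C_{\mathsf K,\mathcal H}(h,x)$. The minimizability gap is $\mathcal M_{\mathsf K,\mathcal H}=\mathcal R^*_{\mathsf K,\mathcal H}-\mathbb E_x[\mathcal C^*_{\mathsf K,\mathcal H}(x)]$. For a surrogate $\mathsf K$, the bounds to be proved have the form
$$\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L,\mathcal H}\le\Gamma\big(\mathcal R_{\mathsf K}(h)-\mathcal R^*_{\mathsf K,\mathcal H}+\mathcal M_{\mathsf K,\mathcal H}\big)-\mathcal M_{\mathsf L,\mathcal H}.\tag{1}$$

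At a given $x$, the distribution and the target loss enter only through the weights
$$q_{y'}=\sum_y p(x,y)\big(1-\ell(y',y)\big)\in[0,1],\qquad y'\in\mathcal Y .$$
These weights need not sum to one. The next lemma collects three standard facts and is proved in Appendix B.

**Lemma 1.** *Let $\mathcal H$ be symmetric and complete, and let $h\in\mathcal H$.*

*(i) At every $x$, each vector of $\mathbb R^n$ is the score vector of some hypothesis in $\mathcal H$.*

*(ii) $\Delta\mathcal C_{\mathsf L,\mathcal H}(h,x)=\max_y q_y-q_{\mathsf h(x)}$.*

*(iii) Let $\Gamma\colon\mathbb R_+\to\mathbb R_+$ be concave and non-decreasing. If $\Delta\mathcal C_{\mathsf L,\mathcal H}(h,x)\le\Gamma(\Delta\mathcal C_{\mathsf K,\mathcal H}(h,x))$ for all $x$, then (1) holds.*

## 3 Structured comp-sum losses

In this section, we write the four losses as one family and state their bounds. Let $s_y=e^{h(x,y)}/\sum_{y'}e^{h(x,y')}$ be the softmax of the scores. For $\alpha\le1$, define
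$$\mathsf L^{\rm comp}_\alpha(h,x,y)=\sum_{y'}\big(1-\ell(y',y)\big)\,\phi_\alpha(s_{y'}),\qquad \phi_\alpha(u)=\int_u^1 v^{\alpha-1}\,dv .\tag{2}$$
The losses of Mao et al. [2023a] are the cases in Table 1.

*Table 1: Structured comp-sum losses and their bounds.*

| Loss | $\alpha$ | $\phi_\alpha(u)$ | $k=\lceil1-\alpha\rceil$ | $\Gamma(t)$ |
|---|---|---|---|---|
| Sum-exponential | $-1$ | $1/u-1$ | $2$ | $2\sqrt t$ |
| Logistic | $0$ | $-\log u$ | $1$ | $2\sqrt t$ |
| Generalized cross-entropy | in $(0,1)$ | $(1-u^\alpha)/\alpha$ | $1$ | $2\sqrt{n^\alpha t}$ |
| Mean absolute error | $1$ | $1-u$ | $0$ | $nt$ |

**Theorem 2** ($\mathcal H$-consistency bound of $\mathsf L^{\rm comp}$; Mao et al., 2023a, Theorem 6). *Let $\mathcal H$ be symmetric and complete, and take $\alpha$ and $\Gamma$ from any row of Table 1. Then (1) holds with $\mathsf K=\mathsf L^{\rm comp}_\alpha$, for every target loss $\ell$, every distribution and every $h\in\mathcal H$.*

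The proof is in Appendix C.1, and its key step is as follows. Suppose that the predicted label $a$ has target regret $\delta>0$, and let $b$ be an optimal label. The number $c=\min\{s_a,1/2\}$ lies between $s_b$ and $s_a$. Move mass $cr$ from $a$ to $b$. As $r$ grows, the surrogate error falls at least as fast as it would if both coordinates had started at $c$. That rate is at least $c^\alpha(\delta-2kr)$ for as long as this quantity is non-negative.

This estimate explains the whole table. For $k\geq 1$, the area under the line is that of a triangle, $c^\alpha\delta^2/(4k)$, which gives a square-root bound. For $k=0$, it is that of a rectangle, $c\delta$, which gives a linear bound. Since $1/n\le c\le1/2$, the factor $c^\alpha$ costs a power of $n$ only when $\alpha>0$.

Appendix C.2 shows that the resulting constants are the best possible for the logistic, sum-exponential and mean absolute error losses.

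## 4 Structured constrained loss functions

In this section, we apply the same method to the second family of Mao et al. [2023a], which extends the losses of Lee et al. [2004]:
$$\mathsf L^{\rm cstnd}_\psi(h,x,y)=\sum_{y'}\ell(y',y)\,\psi\big(h(x,y')\big),\qquad\text{subject to }\sum_{y'}h(x,y')=0 .\tag{3}$$
This is their equation (10) with $\Phi_u(v)=u\,\psi(-v)$. As in their proofs, the constraint is imposed at each input: the infimum defining $\mathcal C^*_{\mathsf K,\mathcal H}(x)$ runs over the hypotheses whose scores at $x$ sum to zero.

*Table 2: Structured constrained losses and their bounds.*

| Loss | $\psi(z)$ | $\Gamma(t)$ |
|---|---|---|
| Exponential | $e^z$ | $2\sqrt{\ell_{\max}t}$ |
| Squared hinge | $\max\{0,1+z\}^2$ | $\sqrt{2\ell_{\max}t}$ |
| Hinge | $\max\{0,1+z\}$ | $t$ |
| $\rho$-margin, $\rho>0$ | $\min\{\max\{0,1+z/\rho\},1\}$ | $t$ |

**Theorem 3** ($\mathcal H$-consistency bound of $\mathsf L^{\rm cstnd}$). *Let $\mathcal H$ be symmetric and complete, and take $\psi$ and $\Gamma$ from any row of Table 2. Then (1) holds with $\mathsf K=\mathsf L^{\rm cstnd}_\psi$, for every target loss $\ell$, every distribution and every $h\in\mathcal H$ satisfying the constraint.*

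The proof, in Appendix D, transfers score instead of probability mass. Theorem 3 implies Theorem 8 of Mao et al. [2023a]. Three of the bounds are identical to theirs, and the squared-hinge bound improves on their $2\sqrt t$. Their appendix restates that case with $\Gamma(t)=\sqrt t$ (their Theorem 16), a version that fails in the example at the end of Appendix D.

## 5 Conclusion

The four bounds for structured comp-sum losses follow from one linear estimate of a derivative, and the same method handles the constrained losses. Neither the minimizer of the surrogate nor the best two-label modification of a hypothesis has to be computed. The method may therefore be useful for surrogates where these have no closed form.

## A Related work

**Proofs for comp-sum losses.** Mao et al. [2023b] studied comp-sum losses as a one-parameter family for the zero-one target. The parametrization (2) is theirs, with $\alpha=\tau-1$. The weights $q$ and the two-label change of the softmax are from Mao et al. [2023a]. Comparisons indexed by a parameter $\mu$ recur in cardinality-aware prediction [Mao et al., 2024a], multi-label learning [Mao et al., 2024b, Mohri and Zhong, 2026] and deferral [Cortes et al., 2026]. For the balanced classification loss, Cortes et al. [2025] argue by cases using Gibbs distributions and Pinsker-type inequalities. We know of no earlier proof of Theorem 2 that dispenses with both the optimizations and the loss-specific inequalities.

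**Reduction to the zero-one loss.** One could divide $q$ by $Q=\sum_yq_y$ and invoke a multi-class bound; see Tan and Zhang [2022] for related transfers to cost-weighted losses. This does not give Theorem 2. For the logistic loss, the bound $\sqrt{2t}$ of Mao et al. [2023b] becomes $\sqrt{2Qt}$, and $Q=n/2$ for the Hamming loss on binary strings.

**Sources of the ingredients.** Passing from conditional regrets to risks by Jensen's inequality is classical [Zhang, 2004, Bartlett et al., 2006, Steinwart, 2007]. The form with minimizability gaps is due to Awasthi et al. [2022a,b], and Lemma 1(ii) is a case of Lemma 3 of Mao et al. [2023a].

Perturbations of two coordinates already appear in Zhang [2004]. Our comparison with the common value $c$ is a derivative version of the principle that, for a convex calibrated loss, the best wrong prediction is a tie [Bartlett et al., 2006]. Multi-class reductions to the binary case were developed by Ávila Pires and Szepesvári [2016], and by Ávila Pires et al. [2013] for cost-sensitive losses of the form (3). Integrating a linear bound on a slope is the idea behind the descent lemma of smooth optimization [Nesterov, 2004].

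Our contribution is the choice of $c$ and the uniform estimate (6), together with its analogue in Appendix D.

## B Proof of Lemma 1

(i) By symmetry, the score vectors at $x$ form a product $A^n$ with $A\subseteq\mathbb R$. By completeness, $A=\mathbb R$.

(ii) We have $\mathcal C_{\mathsf L}(h,x)=1-q_{\mathsf h(x)}$. Let $e_y$ denote the $y$th unit vector. By (i), every label $y$ is predicted at $x$ by some hypothesis, for instance one with scores $e_y-\frac1n(1,\dots,1)$. Hence $\mathcal C^*_{\mathsf L,\mathcal H}(x)=1-\max_yq_y$. These scores sum to zero, so the conclusion also holds under the constraint of Section 4.

(iii) For any loss $\mathsf K$, the definitions give
$$\mathcal R_{\mathsf K}(h)-\mathcal R^*_{\mathsf K,\mathcal H}+\mathcal M_{\mathsf K,\mathcal H}=\mathbb E_x[\Delta\mathcal C_{\mathsf K,\mathcal H}(h,x)].$$
By the assumption and Jensen's inequality,
$$\mathbb E_x[\Delta\mathcal C_{\mathsf L,\mathcal H}]\le\mathbb E_x[\Gamma(\Delta\mathcal C_{\mathsf K,\mathcal H})]\le\Gamma\big(\mathbb E_x[\Delta\mathcal C_{\mathsf K,\mathcal H}]\big),$$
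where $\Gamma(\infty)$ is read as $\sup\Gamma$. This is (1). $\square$

## C Proofs for structured comp-sum losses

### C.1 Proof of Theorem 2

Fix $x$. Let $s$ be the softmax of $h(x,\cdot)$, let $a=\mathsf h(x)$, and let $b$ maximize $q_y$. Write $\delta=q_b-q_a$, and let $\Delta$ be the conditional regret of $\mathsf L^{\rm comp}_\alpha$. By Lemma 1, it suffices to show that $\delta\le\Gamma(\Delta)$. We may assume $\delta>0$, so that $a\ne b$.

Since $s_a$ is a largest coordinate of a probability vector, we have $s_a\ge1/n$ and $s_b\le\frac12(s_a+s_b)\le\frac12$. Thus $c=\min\{s_a,1/2\}$ satisfies
$$s_b\le c\le s_a\qquad\text{and}\qquad 1/n\le c\le1/2 .\tag{4}$$

The conditional error of the surrogate is $F(s)=\sum_yq_y\phi_\alpha(s_y)$. For $r\in[0,1)$, the vector $s+cr(e_b-e_a)$ has positive entries summing to one. By Lemma 1(i), their logarithms are the scores at $x$ of some hypothesis in $\mathcal H$, whose softmax is then this vector. Therefore
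$$\Delta\ge G(r):=F(s)-F\big(s+cr(e_b-e_a)\big).$$

Let $k=\lceil1-\alpha\rceil$. Since $0<\frac{1-r}{1+r}\le1$, Bernoulli's inequality gives
$$\Big(\frac{1-r}{1+r}\Big)^{1-\alpha}\ge\Big(1-\frac{2r}{1+r}\Big)^{k}\ge1-2kr .\tag{5}$$
Now $\phi_\alpha'(u)=-u^{\alpha-1}$, and $u^{\alpha-1}$ is non-increasing in $u$. Hence, for all $r\in[0,1)$ with $2kr\le\delta$,
$$
\begin{aligned}
G'(r)&=c\,\big[q_b(s_b+cr)^{\alpha-1}-q_a(s_a-cr)^{\alpha-1}\big]\\
&\ge c^\alpha\big[q_b(1+r)^{\alpha-1}-q_a(1-r)^{\alpha-1}\big]&&(s_b\le c\le s_a)\\
&\ge c^\alpha(1-r)^{\alpha-1}\big[q_b(1-2kr)-q_a\big]&&(\text{by (5)})\\
&\ge c^\alpha(\delta-2kr).&&(q_b\le1,\ (1-r)^{\alpha-1}\ge1,\ \delta\ge2kr)
\end{aligned}\tag{6}
$$
Integrating from $G(0)=0$ yields $\Delta\ge c^\alpha(\delta r-kr^2)$ for all such $r$. Take $r=\delta/(2k)\le1/2$ if $k\ge1$, and let $r\to1$ if $k=0$. By (4),
$$
\Delta\ \ge\
\begin{cases}
\delta^2/(8c)\ \ge\ \delta^2/4, & \alpha=-1,\\[2pt]
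c^\alpha\delta^2/4\ \ge\ \delta^2/(4n^\alpha), & 0\le\alpha<1,\\[2pt]
c\,\delta\ \ge\ \delta/n, & \alpha=1.
\end{cases}
$$
In each case, $\delta\le\Gamma(\Delta)$. $\square$

### C.2 Sharpness of the constants

This subsection is not needed for the proof. Take a single input with true label $1$, so that the minimizability gaps vanish. For $\delta\in(0,1)$, let $\ell(y',y)=\delta$ when exactly one of $y',y$ equals $n$, and let $\ell(y',y)=0$ otherwise. Then $q=(1,\dots,1,1-\delta)$. The hypothesis $h\equiv0$ predicts $n$ and has target regret $\delta$.

Its regret for the mean absolute error loss is $\delta/n$, so that bound is attained for every $n$.

For $n=2$, the sum-exponential and logistic errors are minimized at $s\propto\sqrt q$ and $s\propto q$, respectively. The corresponding regrets of $h$ are
$$\big(1-\sqrt{1-\delta}\big)^2\qquad\text{and}\qquad(1-\delta)\log(1-\delta)-(2-\delta)\log(1-\delta/2).$$
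Both equal $\delta^2/4+O(\delta^3)$ as $\delta\to0$. The factor $2$ in $2\sqrt t$ therefore cannot be lowered.

## D Proofs for structured constrained losses

We prove Theorem 3. Fix $x$ and define $a$, $b$ and $\delta$ as in Appendix C.1. Let $\Delta$ be the conditional regret of $\mathsf L^{\rm cstnd}_\psi$. By Lemma 1, it again suffices to show that $\delta\le\Gamma(\Delta)$ when $\delta>0$.

Put $w_y=1-q_y\in[0,\ell_{\max}]$, so that $\delta=w_a-w_b\le\ell_{\max}$. With $z=h(x,\cdot)$, the conditional error is $\sum_yw_y\psi(z_y)$. The scores sum to zero, so their maximum $c=z_a$ is non-negative. For $t\ge0$, the vector $z+t(e_b-e_a)$ also sums to zero, and Lemma 1(i) gives
$$\Delta\ge G(t):=w_a\big[\psi(c)-\psi(c-t)\big]-w_b\big[\psi(z_b+t)-\psi(z_b)\big].\tag{7}$$

**Hinge and $\rho$-margin losses.** Take $t=1$ and $t=c+\rho$, respectively. The first bracket in (7) equals $1$ and the second is at most $1$. Hence $\Delta\ge\delta$.

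**Exponential and squared-hinge losses.** Here $\psi'$ is continuous and non-decreasing. Let $0\le t\le\delta/(2\ell_{\max})$, so that $t\le1/2$. The ratio $\psi'(c-t)/\psi'(c+t)$ equals $e^{-2t}$ or $1-2t/(1+c+t)$, respectively, and both are at least $1-2t$. Since $z_b\le c$,
$$G'(t)\ge w_a\psi'(c-t)-w_b\psi'(c+t)\ge\psi'(c+t)\big[w_a(1-2t)-w_b\big]\ge\psi'(0)\,(\delta-2\ell_{\max}t).$$
Integrating over this interval gives $\Delta\ge\psi'(0)\,\delta^2/(4\ell_{\max})$. As $\psi'(0)=1$ for the exponential loss and $\psi'(0)=2$ for the squared hinge, this is the bound in Table 2. $\square$

**Remark.** The squared-hinge bound does not hold with $\Gamma(t)=\sqrt t$ for every target loss. Take $n=2$ and a single input with true label $1$. Let $\ell(1,1)=1/2$ and let the other three values of $\ell$ be $1$, so that $\ell$ is symmetric and $w=(1/2,1)$. The hypothesis $h\equiv0$ predicts $2$ and has target regret $1/2$. The surrogate error at the scores $(u,-u)$ is
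$$\tfrac12\max\{0,1+u\}^2+\max\{0,1-u\}^2 .$$
It equals $3/2$ at $u=0$ and attains its minimum $4/3$ at $u=1/3$. The surrogate regret is thus $1/6$, and $\sqrt{1/6}<1/2$.
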